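\documentclass[aps,notitlepage,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Hcal}{\mathcal{H}}

\begin{document}

\title{Almost sure escape of small-learning-rate SGD from the minima of
two-layer linear networks with strongly noisy labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theories of weight fluctuations in neural networks usually presuppose that stochastic gradient descent (SGD) with a small constant learning rate $\lambda$ has a stationary state near the minima of the loss. We show that this fails for two-layer linear networks trained with the square loss, without weight decay, on a fixed finite data set sampled with replacement. We assume $N_i\ge 2N_o+4$ inputs for $N_o$ outputs, $P\ge 2N_i$ generic samples, and labels so noisy that the label--input products lie in no half-space. For Gaussian inputs with independent Gaussian labels, the last condition sets in at $P\approx 2N_iN_o$. For every width, every batch size, every sufficiently small $\lambda$ and almost every initialization, SGD then almost surely leaves a ball of radius of order $\lambda^{-1/2}$ for good. No stationary distribution has mass in this ball away from the origin. If there is one output and $P\ge N_i(N_i+7)/2$, the weights almost surely diverge, and the zero network is the only stationary state. The cause is a rare order of the samples that pumps up the imbalance between the layers. We do not estimate the escape time, which we expect to be very long.
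\end{abstract}

\maketitle

\section{Introduction}

\subsubsection{Motivation}

Much of the statistical physics of SGD describes its stationary state. Examples are weight covariances \cite{mandt}, probability currents \cite{chaudhari,kunin} and fluctuation-dissipation relations \cite{yaida}. Gross, Raulf and R\"ath \cite{gross} proposed the two-layer linear network, with noisy labels and more samples than inputs, as the simplest model whose fluctuations obey the inverse variance-flatness relation of Feng and Tu \cite{feng}. Their calculation expands around a quasi-stationary state. They observe that the weights keep drifting after the loss has leveled off, and they leave open where this drift ends.

One expects it to end in a true stationary distribution near the minima, at least for a small learning rate. The data set is finite, so the noise has no tails, and the known noise-induced drift along the minima is a restoring one \cite{ziyin24}. We prove that the expectation is wrong for the data model of Ref.~\cite{gross}, once the input dimension and the sample number are large enough. Lowering the learning rate does not help. With one output and sufficiently many samples, training diverges with probability one.

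\subsubsection{Related work}

\textit{Existence of stationary states.}
Constant-step SGD has a stationary distribution under strong convexity \cite{dieuleveut} or dissipativity \cite{yu}. Neither holds for a multilayer linear network, whose set of minima is unbounded. For a single layer, Kaczmarz iterations stay bounded under every order of the samples, even if the data cannot be fitted \cite{meshulam}. Convergence of SGD for deep linear networks is studied in Ref.~\cite{nguegnang}, in the stochastic approximation setting with varying step sizes. Stationary laws of the diffusion approximation have been computed for small models \cite{ziyin23}, and attraction to subnetworks of low rank is analyzed in Refs.~\cite{chen,varre}.

\textit{Drift along the minima.}
Gradient flow conserves the imbalance between the layers \cite{arora}, while SGD changes it at order $\lambda^2$ per step \cite{ziyin24}. Li, Wang and Arora \cite{lwa} derive the resulting motion over $O(\lambda^{-2})$ steps, and this motion can be cyclic \cite{damian,lwa}. References~\cite{ziyin24,xu} describe the late-time state of linear networks by a noise equilibrium. Our theorems concern infinite time at fixed $\lambda$ and do not conflict with descriptions on finite horizons.

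\textit{Divergence.}
The familiar causes of divergence are a learning rate above a stability threshold \cite{wu,lewkowycz} and unbounded noise combined with a superlinear drift \cite{roberts,hutzenthaler}. Here the learning rate is arbitrarily small and no noise is injected. We are not aware of an earlier proof of almost sure divergence in this setting.

\subsubsection{Outline of the present work}

Section~\ref{sec:model} defines the model and states the results. In Sec.~\ref{sec:steer} we treat the order of the samples as a control and use it to make the weights arbitrarily large. Section~\ref{sec:random} deduces the almost sure statements. Two auxiliary lemmas are proved in the appendices.

\section{Two-layer linear network}
\label{sec:model}

\subsection{Model}

The data are $P$ pairs $x^\mu\in\R^{N_i}$, $y^\mu\in\R^{N_o}$. The weights are $W_1\in\R^{N_h\times N_i}$ and $W_2\in\R^{N_o\times N_h}$. We write $w=W_2W_1$ and $r^\mu=y^\mu-wx^\mu$, so that the loss is $\frac1{2P}\sum_\mu|r^\mu|^2$. At each step a mini-batch $\mathcal B$ of $S\ge1$ indices is drawn independently and uniformly, with replacement. In block form (cf.\ Ref.~\cite{varre}), the update is
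\begin{equation}
Z'=(I+\lambda\widehat G)Z,\qquad
Z=\begin{pmatrix}W_1^T\\ W_2\end{pmatrix},\qquad
\widehat G=\begin{pmatrix}0&G^T\\ G&0\end{pmatrix},\qquad
G=\frac1S\sum_{\mu\in\mathcal B}r^\mu x^{\mu T}.
\label{eq:sgd}
\end{equation}
Matrix norms and inner products are those of Frobenius, and $\|\cdot\|_*$ is the nuclear norm. We write $\Gamma_\mu$ for $\widehat G$ with $G=y^\mu x^{\mu T}$.

Our assumption on the noise is the following.
\begin{quote}
(N) There is no matrix $B\neq0$ with $y^{\mu T}Bx^\mu\ge0$ for all $\mu$.
\end{quote}
Equivalently, every $N_o\times N_i$ matrix is a nonnegative combination of the $y^\mu x^{\mu T}$. For one output, (N) says that no hyperplane through the origin separates the inputs by the signs of their labels.

We say that SGD \emph{diverges} if $\liminf_{t\to\infty}t^{-1}\log\|Z_t\|>0$. The loss is then unbounded as well, as shown in Sec.~\ref{sec:large}.

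\subsection{Main results}

``Almost every'' refers to Lebesgue measure, and ``almost surely'' to the choice of the mini-batches.

\begin{theorem}
\label{thm:escape}
Let $N_i\ge2N_o+4$ and $P\ge2N_i$. For almost every data set satisfying {\rm(N)} there is $c_0>0$, and for every $S\ge1$ there is $\lambda_0>0$, such that the following holds for all $0<\lambda<\lambda_0$ and all $N_h\ge1$. Put
\[
\Ocal=\{Z:\ 0<\|Z\|^2\le c_0/\lambda\}.
\]
\begin{enumerate}
\item[(a)] The probability of divergence is bounded away from zero over all initial states in $\Ocal$.
\item[(b)] From every initial state, SGD almost surely visits $\Ocal$ only finitely often. From almost every initial state, almost surely $\|Z_t\|^2>c_0/\lambda$ for all large $t$.
\item[(c)] Every stationary distribution gives $\Ocal$ mass zero.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:diverge}
Let $N_o=1$, $N_i\ge6$ and $P\ge N_i(N_i+7)/2$. For almost every data set satisfying {\rm(N)} and all $N_h,S\ge1$ there is $\lambda_1>0$ such that, for all $0<\lambda<\lambda_1$, SGD diverges almost surely from almost every initial state. Its only stationary distribution is the point mass at $Z=0$.
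\end{theorem}

In the two-layer model of Ref.~\cite{gross}, inputs and labels are independent centered Gaussian vectors. The matrices $y^\mu x^{\mu T}$ are then independent, symmetrically distributed and almost surely in general position. By Wendel's formula \cite{wendel}, (N) fails with probability
\begin{equation}
2^{1-P}\sum_{k<N_iN_o}\binom{P-1}{k}.
\end{equation}
This is exponentially small in $P$ when $P/(N_iN_o)$ stays above a constant larger than $2$. If the labels come from a fixed linear teacher plus nondegenerate Gaussian noise, (N) holds with probability tending to one as $P\to\infty$. Indeed, it suffices to have a sample near each pair $(e_j,\pm e_k)$ of coordinate vectors.

\subsection{General properties}

From now on $N_i\ge2N_o+4$, $P\ge2N_i$, and (N) holds. We also assume the following properties of almost every data set:
\begin{itemize}
\item Any $N_i$ inputs are linearly independent.
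\item Any $N_o$ labels are linearly independent, and no two labels are orthogonal.
\item No linear map fits $N_i+1$ samples exactly.
\item The matrix $\Sigma_0^{yx}=P^{-1}\sum_\mu y^\mu x^{\mu T}$ is not zero.
\end{itemize}
Appendix~\ref{app:descent} removes one more null set. Positive constants $c,C$ may change from line to line and depend only on the data, unless stated otherwise.

Expanding Eq.~\eqref{eq:sgd} gives, with the imbalance $\Delta=W_1W_1^T-W_2^TW_2$,
\begin{align}
\|Z'\|^2&=\|Z\|^2+4\lambda\langle G,w\rangle+\lambda^2\|\widehat GZ\|^2,
\label{eq:norm}\\
\Delta'&=\Delta+\lambda^2\big(W_2^TGG^TW_2-W_1G^TGW_1^T\big).
\label{eq:imb}
\end{align}
A \emph{step with sample $\mu$} is the update whose batch consists of $S$ copies of $\mu$. It has probability $P^{-S}$. Dropping the index, we have for such a step
\begin{equation}
\langle G,w\rangle=r\cdot(y-r),\qquad
\|\widehat GZ\|^2=|x|^2|W_2^Tr|^2+|r|^2|W_1x|^2 .
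\label{eq:single}
\end{equation}
A \emph{word} is a finite sequence of such steps. A \emph{trap} is a nonempty compact set that is mapped into itself by every word.

\begin{lemma}
\label{lem:nondeg}
There is $c>0$ such that, for all weights and all unit vectors $u\in\R^{N_o}$:
{\rm(i)} at most $N_i-1$ samples have $|W_1x^\mu|<c\|W_1\|$;
{\rm(ii)} at most $N_i$ samples have $|r^\mu|<c$;
{\rm(iii)} some sample has $|u\cdot r^\mu|\ge c$.
In particular, some sample has both $|r^\mu|\ge c$ and $|W_1x^\mu|\ge c\|W_1\|$.
\end{lemma}

\begin{proof}
Any $N_i$ inputs form a basis, which gives (i). Any $N_i+1$ samples have a positive least-squares error, which gives (ii). If $u\cdot y^\mu=v\cdot x^\mu$ for all $\mu$, then (N) with $B=uv^T$ forces $v=0$. Then $u$ is orthogonal to all labels, which is impossible. So the least-squares error of the targets $u\cdot y^\mu$ is a positive continuous function of $u$, which gives (iii). The last claim uses $P\ge2N_i$.
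\end{proof}

\begin{lemma}
\label{lem:trap}
There is $C_0$, depending only on the data, such that $\lambda\|Z\|^2\le C_0$ on every trap, provided $N_h=1$ or $N_o=1$.
\end{lemma}

\begin{proof}
At a point of maximal norm no step increases the norm. By Eqs.~\eqref{eq:norm} and \eqref{eq:single}, every sample with $|r|\ge c$ then satisfies
\[
\lambda\big(|x|^2|W_2^Tr|^2+|r|^2|W_1x|^2\big)\le C|r|^2 .
\]
The last claim of Lemma~\ref{lem:nondeg} gives $\lambda\|W_1\|^2\le C$. The range of $W_2$ lies on a line spanned by a unit vector $u$. Hence $|W_2^Tr|=\|W_2\|\,|u\cdot r|$, and $r$ has the same component orthogonal to $u$ as $y$. The sample in (iii) therefore has $|r|\le C|u\cdot r|$, which gives $\lambda\|W_2\|^2\le C$.
\end{proof}

\section{Steering the weights by the order of the samples}
\label{sec:steer}

This section proves the deterministic core of both theorems.

\begin{proposition}
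\label{prop:steer}
There is $c_0>0$ such that, for all sufficiently small $\lambda$, words lead from every $Z$ with $0<\lambda\|Z\|^2\le c_0$ to states of arbitrarily large norm. Both $c_0$ and the bound on $\lambda$ depend only on the data.
\end{proposition}

\subsection{Contraction to zero}

By (N) there are $p_\mu>0$ with $\sum p_\mu=1$ and $\sum p_\mu\Gamma_\mu=0$. We use a sequence $\mu_0,\mu_1,\dots$ that follows these frequencies with bounded error, as in the chairman assignment problem \cite{tijdeman}. Let $d_\mu(t)=tp_\mu-\#\{s<t:\mu_s=\mu\}$, and let $\mu_t$ maximize $d_\mu(t)+p_\mu$. This maximum is positive, so all $d_\mu$ stay above $-1$. They sum to zero, so $|d_\mu|\le P$. We call $(\mu_t)$ the \emph{balanced sequence}. Its partial sums
\[
\phi_t=\sum_{s<t}\Gamma_{\mu_s}
\]
are bounded, and there is $\ell$ such that any $\ell$ consecutive terms contain every sample.

Along this sequence the first-order effect of the labels cancels. What remains is a damping of order $\lambda^2$, of the kind found by backward error analysis \cite{smith}.

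\begin{lemma}
\label{lem:contract}
If $c_0$ and $\lambda$ are small and $0<\lambda\|Z_0\|^2\le c_0$, then along the balanced sequence $Z_t\neq0$ for all $t$ and $Z_t\to0$.
\end{lemma}

\begin{proof}
Put $\Lambda_t=\langle Z_t,e^{-2\lambda\phi_t}Z_t\rangle=(1+O(\lambda))\|Z_t\|^2$. Consider one step from a state $Z=Z_t$ with $\lambda\|Z\|^2\le4c_0$, and write $\Gamma=\Gamma_{\mu_t}$ and $f=wx^{\mu_t}$. Then $Z'=(I+\lambda\Gamma)Z-\lambda HZ$, where $H=\widehat G$ for $G=fx^{\mu_tT}$. We have
\[
\|H\|\le C|f|\le C\|Z\|^2,\qquad \langle Z,HZ\rangle=2|f|^2 .
\]
In particular $\|Z'-Z\|\le C(\lambda+c_0)\|Z\|$, so $Z'\ne0$. Expansion to second order gives
\[
(I+\lambda\Gamma)\,e^{-2\lambda(\phi_t+\Gamma)}\,(I+\lambda\Gamma)
=e^{-2\lambda\phi_t}-\lambda^2\Gamma^2+O(\lambda^3).
\]
Consequently
\[
\Lambda_{t+1}\le\Lambda_t-\lambda^2\|\Gamma Z\|^2-4\lambda|f|^2
+C\lambda^2\big(\lambda+|f|+|f|^2\big)\|Z\|^2 .
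\]
Use $C\lambda^2|f|\|Z\|^2\le\lambda|f|^2+C^2\lambda^3\|Z\|^4$ and $\lambda\|Z\|^2\le 4c_0$. For small $c_0$ this yields
\[
\Lambda_{t+1}\le\Lambda_t-\lambda^2\|\Gamma Z\|^2+C(\lambda+c_0)\lambda^2\|Z\|^2 .
\]
The inputs and the labels span their spaces, so $\sum_\mu\|\Gamma_\mu Z\|^2\ge c\|Z\|^2$. During $\ell$ steps the relative change of $Z$ is at most $C(\lambda+c_0)$. Hence $\Lambda_{t+\ell}\le(1-c\lambda^2)\Lambda_t$ whenever $\lambda\|Z_t\|^2\le2c_0$. By induction this condition holds at all multiples of $\ell$, and the lemma follows.
\end{proof}

\subsection{Reduction to one hidden unit}

A network that grows from very small weights first acquires rank one \cite{llu}. We need the following version of this fact. Hats on vectors denote normalization, and $\xi_\mu=(\hat x^\mu,\hat y^\mu)/\sqrt2$.

\begin{lemma}
\label{lem:rankone}
Let $\lambda\max_\mu|x^\mu||y^\mu|<1$, and let a trap $K$ contain nonzero points tending to zero. Then there is $\mu$ such that $K$ contains points $\xi_\mu v^T$ with $v\in\R^{N_h}\setminus\{0\}$ arbitrarily small.
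\end{lemma}

\begin{proof}
The $\xi_\mu$ span $\R^{N_i+N_o}$. Indeed, if $(a,b)$ is orthogonal to all of them, then $(b\cdot y^\mu)(a\cdot x^\mu)\le0$ for all $\mu$. By (N) one of $a,b$ vanishes, and then so does the other. So for some $\mu$ there are nonzero points of $K$ that tend to zero and satisfy $|\xi_\mu^TZ|\ge c\|Z\|$.

Repeat the step with sample $\mu$. It is the sum of the linear map $I+\lambda\Gamma_\mu$ and a cubic term. The symmetric matrix $I+\lambda\Gamma_\mu$ has the eigenvalue $1+k$ on $\xi_\mu$, where $k=\lambda|x^\mu||y^\mu|$, and its other eigenvalues lie in $[0,1]$. The subspace $\mathcal U=\{\xi_\mu v^T\}$ is invariant under the full step, because $r^\mu$ is parallel to $y^\mu$ on it. Let $u$ and $s$ be the norms of the components of $Z$ in $\mathcal U$ and $\mathcal U^\perp$. By the invariance of $\mathcal U$,
\[
u'\ge(1+k)u-C\|Z\|^3,\qquad s'\le(1+C\|Z\|^2)s .
\]
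Fix a small $\epsilon>0$. While $\|Z\|\le\epsilon$ and $u\ge c\|Z\|$, we get $u'\ge(1+k/2)u$ and $s'\le(1+k/4)s$, so the second condition persists. The orbit thus reaches a norm in $[\epsilon,3\epsilon]$. As the starting point tends to zero, the number of steps tends to infinity and the final ratio $s/u$ tends to zero. A limit of the end points lies in $K\cap\mathcal U$ and has norm in $[\epsilon,3\epsilon]$.
\end{proof}

States $z\hat v^T$ keep this form under SGD, and $z=(a,b)\in\R^{N_i}\times\R^{N_o}$ evolves as a network with $N_h=1$:
\begin{equation}
a'=a+\lambda(b\cdot r)x,\qquad b'=b+\lambda(a\cdot x)r,\qquad r=y-(a\cdot x)b .
\label{eq:one}
\end{equation}
The imbalance is now the number $q(z)=|a|^2-|b|^2$, and Eq.~\eqref{eq:imb} reads
\begin{equation}
q(z')=q(z)+\lambda^2q(\widehat Gz).
\label{eq:q}
\end{equation}

\subsection{A loop that changes the imbalance}

For small $z$, repeated steps with sample $\mu$ follow the linear equation $\dot z=\Gamma_\mu z$, which conserves $q$. A \emph{path} is a finite concatenation of forward arcs of these equations. Its \emph{gain} is the time integral of
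\[
g_\mu(z)=q(\Gamma_\mu z)=|x^\mu|^2(b\cdot y^\mu)^2-|y^\mu|^2(a\cdot x^\mu)^2,
\]
where $\mu$ is the sample in use. To \emph{discretize} a path, replace each arc of duration $t$ by $\lfloor t/\lambda\rfloor$ steps. By Eq.~\eqref{eq:q}, the resulting word changes $q$ by approximately $\lambda$ times the gain.

Paths have a reversal symmetry. Let $\sigma(a,b)=(a,-b)$. Since $\sigma\Gamma_\mu\sigma=-\Gamma_\mu$, if $z(t)$ is a path then $\sigma z(-t)$ is a path with the same gain. In particular, \emph{a path between two points with $b=0$ can be completed to a closed loop with twice its gain.}

Put $n=2N_o+3$ and $V=\operatorname{span}(x^1,\dots,x^n)$. Paths that use the samples $1,\dots,n$ preserve the hyperboloid $\Hcal=\{z\in V\times\R^{N_o}:q(z)=1\}$. We call the $N_o+1$ samples $N_o+3,\dots,n$ the \emph{steering samples}.

\begin{lemma}
\label{lem:loop}
There are $z_0=(a_0,0)\in\Hcal$ and $\delta>0$ with the following properties.
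\begin{enumerate}
\item[(i)] Every vector of $\R^{N_o}$ is a nonnegative combination of the vectors $(a_0\cdot x^\nu)y^\nu$ of the steering samples.
\item[(ii)] Every $z\in\Hcal$ with $|z-z_0|\le\delta$ is joined to $z_0$ by a path of gain larger than $1$, and by a path of gain smaller than $-1$. Both use only the samples $1,\dots,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A loop of positive gain.} On an arc with sample $(x,y)$, the vector $a$ moves along $\hat x$ and $b$ moves along $\hat y$. With $k=|x||y|$, the components $p=a\cdot\hat x$ and $m=b\cdot\hat y$ obey
\[
\dot p=km,\qquad \dot m=kp,
\]
and $g=k^2(m^2-p^2)$ is constant.

Any change of $m$ from $m_0$ to $m_1$ can be made almost free of loss. Start with $p=\pm(m_0^2+\epsilon^2)^{1/2}$, taking the sign of $m_1-m_0$. Then $m_1$ is reached after a time $O(\log(1/\epsilon))$, and $g=-k^2\epsilon^2$. The gain of such a \emph{cheap arc} tends to zero with $\epsilon$.

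Starting from $b=0$, use the following arcs.
\begin{enumerate}
\item A cheap arc with sample $1$ takes $b$ to $\hat y^1$.
\item For sample $2$ we now have $m_0=\hat y^1\cdot\hat y^2\neq0$. Run its arc from $p=-m_0/2$ to $p=m_0/2$. Then $b$ returns to $\hat y^1$. Here $g=\frac34k^2m_0^2$, so the gain is positive and independent of $\epsilon$.
\item Expand $\hat y^1$ in the basis $\hat y^3,\dots,\hat y^{N_o+2}$. Cheap arcs with these samples subtract the terms one at a time and end at $b=0$.
\end{enumerate}
Each arc needs a prescribed starting value of its $p$, and it then displaces $a$ by a known vector. Each sample is used once. The requirements therefore amount to prescribing $a_0\cdot x^\nu$ for $\nu\le N_o+2$ at the initial point $(a_0,0)$.

The labels of the steering samples satisfy a relation $\sum_\nu c_\nu y^\nu=0$ with all $c_\nu\ne0$. For these samples prescribe $a_0\cdot x^\nu=c_\nu$. The inputs are independent, so all prescriptions are met by some $a_0\in V\setminus\{0\}$. The vectors $c_\nu y^\nu$ span and sum to zero, which gives (i). Fix $\epsilon$ so small that the total gain is positive, and rescale to $|a_0|=1$. Reversal gives a loop at $z_0$ with positive gain.

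\emph{A loop of negative gain.} Starting from $z$, use each steering sample once, for a time $t_\nu$, and let $\Phi(z,t)$ be the final value of $b$. The derivative $\partial_t\Phi(z_0,0)$ is onto, and its kernel is spanned by $(1,\dots,1)$. By the implicit function theorem there are arbitrarily small $t^*$ with positive entries such that $\Phi(z_0,t^*)=0$ and $\partial_t\Phi(z_0,t^*)$ is onto. This path has negative gain, because $g_\nu(z_0)<0$ for all steering samples. Reversal makes it a loop. Applying the implicit function theorem at $(z_0,t^*)$ also shows that every point near $z_0$ is joined by a path to a point with $b=0$.

\emph{Return to $z_0$.} Let $\mathcal R\subset\Hcal$ be the set reached from $z_0$ by paths with the samples $1,\dots,n$. We use Krener's theorem \cite{krener}: if some smooth vector fields and their iterated brackets span the tangent space at a point, then the set reached from that point by following the fields forward has interior points arbitrarily close to it.

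The tangent space of $\Hcal$ at $z_0$ is $(V\cap a_0^\perp)\times\R^{N_o}$. The vectors $\Gamma_\nu z_0=(0,(a_0\cdot x^\nu)y^\nu)$ span the second factor. The $n-1$ independent vectors
\[
[\Gamma_\nu,\Gamma_n]z_0=(y^\nu\cdot y^n)\,\big((a_0\cdot x^n)x^\nu-(a_0\cdot x^\nu)x^n,\ 0\big),\qquad\nu<n,
\]
span the first. So $\mathcal R$ has an interior point $z_1$ near $z_0$. Join $z_1$ to a point $z_2$ with $b=0$. Since $z_2\in\mathcal R$, reversal joins $z_2$ to $z_0$. The arcs from $z_1$ to $z_0$ define a homeomorphism of $\Hcal$ that maps $\mathcal R$ into itself. Hence $z_0$ is interior to $\mathcal R$.

For $z$ near $z_0$ we thus have $\sigma z\in\mathcal R$, and reversal gives a path from $z$ to $z_0$. Appending enough copies of one of the two loops proves (ii).
\end{proof}

Let $z_V$ be obtained from $z$ by projecting $a$ orthogonally onto $V$. We call $z$ \emph{$\delta$-aligned with amplitude $\varrho>0$} if
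\[
q(z_V)=\varrho^2,\qquad |z_V/\varrho-z_0|\le\delta .
\]
By Eq.~\eqref{eq:one}, steps with the samples $1,\dots,n$ depend only on $z_V$ and change only $z_V$. They remain small steps however large the rest of $a$ becomes.

\begin{lemma}
\label{lem:round}
Let $0<\delta'\le\delta$ and $\rho=\lambda^{1/4}$. For small $\lambda$, every $\delta$-aligned state of amplitude at most $2\rho$ is taken by some word in the samples $1,\dots,n$ to a $\delta'$-aligned state of amplitude $(1+O(\lambda))\rho$.
\end{lemma}

\begin{proof}
End point and gain depend continuously on the starting point of a path. By Lemma~\ref{lem:loop} and compactness, finitely many lists of samples and durations suffice to take every $z\in\Hcal$ with $|z-z_0|\le\delta$ to within $\delta'/2$ of $z_0$, with gain above $1$ or below $-1$ as we choose.

Discretize these lists. For a state of amplitude $\varrho\le2\rho$, the vector $\zeta=z_V/\varrho$ is updated by $I+\lambda(\Gamma_\nu+O(\varrho^2))$. As $\lambda\to0$, this Euler scheme converges uniformly to the path. By Eq.~\eqref{eq:q}, the change of $q(\zeta)$ divided by $\lambda$ converges uniformly to the gain. So one round ends in a $\delta'$-aligned state and multiplies $\varrho^2$ by a factor in $[1+\lambda/2,1+C\lambda]$ or in $[1-C\lambda,1-\lambda/2]$, as we choose. Here $C$ may depend on $\delta'$. Perform at least one round, always moving the amplitude toward $\rho$, and stop when it reaches or crosses $\rho$.
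\end{proof}

The states provided by Lemma~\ref{lem:rankone} have $q=0$. We next move them to the region $q>0$ where the loop operates.

\begin{lemma}
\label{lem:enter}
For small $\lambda$ and every $\mu$ there is a word that takes $\epsilon\xi_\mu$, for all sufficiently small $\epsilon>0$, to a $\delta$-aligned state of amplitude at most $\rho$.
\end{lemma}

\begin{proof}
The steps have the derivatives $I+\lambda\Gamma_\nu$ at the origin. It is therefore enough to find a product of these matrices that takes $\xi_\mu$ to a $(\delta/2)$-aligned vector.

By (N) and the Lie product formula, paths approximate $e^{\widehat G}$ for every $G$. These matrices generate the identity component of the orthogonal group of $q$. This group is transitive on each set $\{q=c\}$ with $c>0$. It is also transitive on the nonzero vectors with $q=0$, except that it preserves the sign of $b$ there if $N_o=1$.

The mean gain rate is $\bar g(z)=\sum_\nu p_\nu g_\nu(z)=b^TD_ob-a^TD_ia$, where
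\[
D_o=\sum_\nu p_\nu|x^\nu|^2y^\nu y^{\nu T},\qquad D_i=\sum_\nu p_\nu|y^\nu|^2x^\nu x^{\nu T}.
\]
These matrices have the same positive trace, and $N_o<N_i$. So there is $z_*=(a,b)$ with $|a|=|b|=1$ and $\gamma=\bar g(z_*)>0$. The sign of $b$ is free, so paths lead from $\xi_\mu$ arbitrarily close to $z_*$.

From a point $z$ near $z_*$, apply the matrices $I+\lambda\Gamma_{\mu_t}$ of the balanced sequence for $\lfloor T/\lambda^2\rfloor$ steps. Since
\[
e^{-\lambda\phi_{t+1}}(I+\lambda\Gamma_{\mu_t})e^{\lambda\phi_t}=I+O(\lambda^2),
\]
the iterates $z_t$ stay within $C(T+\lambda)$ of $z$ for $T\le1$. The imbalance increases by $\lambda^2\sum_tg_{\mu_t}(z_t)$. For a small fixed $T$, for $z$ close to $z_*$ and for small $\lambda$, this is at least $T\gamma/2$. We may also require $|q(z)|\le T\gamma/4$. The end point then lies in the compact set $\{|z|\le2,\ q\ge T\gamma/4\}$, which does not depend on $\lambda$.

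By transitivity and compactness, finitely many lists of arcs take every point of this set to a $(\delta/4)$-aligned vector. Discretizing these lists and the initial path completes the product.
\end{proof}

\subsection{Growth of the weights}

We now transfer the imbalance produced by the loop to a direction that the loop does not see.

\begin{lemma}
\label{lem:pump}
For small $\lambda$, every $\delta$-aligned state of amplitude at most $2\rho$ is taken by some word to a state with $\lambda|z|^2>C_0$.
\end{lemma}

\begin{proof}
Let $(x,y)$ be sample $n+1$. Since $N_i\ge n+1$, the component $e$ of $x$ orthogonal to $V$ is not zero. The samples $1,\dots,n$ leave $a\cdot e$ unchanged. We describe a cycle that increases $a\cdot e$ by at least $c\lambda^2$ and restores the hypothesis of the lemma, unless $\lambda|z|^2$ exceeds $C_0$ on the way. Repeating the cycle proves the lemma.

First apply Lemma~\ref{lem:round} with a small constant $\delta'$. Afterwards $|z_V/\rho-z_0|\le2\delta'$.

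Next steer $b$ toward $\lambda y$. A step with a steering sample changes $b$ by $\lambda\rho\,d_\nu$, where $d_\nu=\rho^{-1}(a\cdot x^\nu)r^\nu$. While $z_V/\rho$ stays in a fixed small neighborhood of $z_0$, the vectors $d_\nu$ are close to those of Lemma~\ref{lem:loop}(i). So for every unit vector $u$, one of them has $d_\nu\cdot u\ge c$. As long as $|b-\lambda y|>C\lambda\rho$, some step therefore reduces $|b-\lambda y|$ by at least $c\lambda\rho/2$. Initially this distance is at most $3\delta'\rho$, so at most $C\delta'/\lambda$ steps are needed. Each moves $a$ by at most $C\lambda\delta'\rho$. Thus $z_V/\rho$ stays within $C\delta'$ of $z_0$, with $C$ independent of $\delta'$. For small $\delta'$ the procedure is valid, and it ends with
\[
b=\lambda y+O(\lambda\rho).
\]

Finally take one step with sample $n+1$. We may assume $\lambda|z|^2\le C_0$. Then $|a\cdot x|\le C\lambda^{-1/2}$ and $r=y+O(\lambda^{1/2})$. Equation~\eqref{eq:one} gives
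\[
a'-a=\lambda^2\big(|y|^2+o(1)\big)x,\qquad b'-b=O(\lambda^{1/2}).
\]
So $a\cdot e$ increases by at least $c\lambda^2$. Both changes are $o(\rho)$. If $\delta'$ was chosen small enough, the new state is $\delta$-aligned with amplitude at most $2\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Suppose that the states reached from $Z$ by words form a bounded set. Its closure $K$ is a trap. By Lemmas~\ref{lem:contract} and \ref{lem:rankone}, $K$ contains a point $\epsilon\xi_\mu\hat v^T$ with $\epsilon$ small enough for Lemma~\ref{lem:enter}. The set $\{z:z\hat v^T\in K\}$ is a trap of the network with one hidden unit. By Lemmas~\ref{lem:enter} and \ref{lem:pump}, it contains a point with $\lambda|z|^2>C_0$. This contradicts Lemma~\ref{lem:trap}.
\end{proof}

\section{Random order of the samples}
\label{sec:random}

\subsection{Large weights}
\label{sec:large}

\begin{lemma}
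\label{lem:large}
For every $\lambda>0$ and $S\ge1$ there is $R$ such that SGD diverges with probability at least $3/4$ from every state with $\|Z\|\ge R$.
\end{lemma}

\begin{proof}
Constants may depend on $S$ here. For a given batch write $G=\Sigma^{yx}-w\Sigma^{xx}$, where $\Sigma^{yx}$ and $\Sigma^{xx}$ are the batch averages of $yx^T$ and $xx^T$. Let $\Pi$ project onto the range of $\Sigma^{xx}$. Then $G=G\Pi$ and $w\Pi=(\Sigma^{yx}-G)(\Sigma^{xx})^+$. Hence $|\langle G,w\rangle|\le C(1+\|G\|^2)$, and
\[
\|\widehat GZ\|^2\ge2\|G^TwG^T\|\ge2\|G^TG(\Sigma^{xx})^+G^T\|-C\|G\|^2\ge c\|G\|^3-C\|G\|^2 .
\]
The last step holds because the cubic expression is homogeneous and vanishes on $\{G=G\Pi\}$ only at $G=0$. So Eq.~\eqref{eq:norm} gives, for every batch,
\[
\|Z'\|^2\ge\|Z\|^2+\tfrac12\lambda^2\|\widehat GZ\|^2-C_\lambda .
\]
Some single sample has $\|\widehat GZ\|^2\ge c\|Z\|^2$. If $\|W_1\|\ge\|W_2\|$, this follows from the last claim of Lemma~\ref{lem:nondeg}. Otherwise it follows from (iii), with $u$ the top left singular vector of $W_2$. The step with this sample has probability $P^{-S}$.

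Thus there are $\vartheta<1$ and $R$ such that $\E\|Z'\|^{-2}\le\vartheta\|Z\|^{-2}$ whenever $\|Z\|\ge R/2$. The process $\vartheta^{-t}\|Z_t\|^{-2}$, stopped when $\|Z_t\|<R/2$, is a nonnegative supermartingale. From $\|Z_0\|\ge R$ it is stopped with probability at most $1/4$. It is almost surely bounded, so SGD diverges when it is never stopped.
\end{proof}

Divergence forces an unbounded loss. Indeed, Eq.~\eqref{eq:sgd} gives
\[
\langle G,w'-w\rangle=\lambda\|\widehat GZ\|^2+\lambda^2\langle G,Gw^TG\rangle .
\]
A bounded loss would make $w$ and $G$ bounded, and hence also $\|\widehat GZ\|$. By Eq.~\eqref{eq:norm}, $\|Z_t\|^2$ would then grow at most linearly.

\subsection{Escape from the minima}

The origin is a fixed point of SGD. The next lemma, proved in Appendix~\ref{app:origin}, shows that it does not attract.

\begin{lemma}
\label{lem:origin}
Fix $S$. For all sufficiently small $\lambda$, every $N_h$ and all sufficiently small $\epsilon>0$, SGD started with $0<\|Z\|\le\epsilon$ almost surely reaches a state with $\epsilon<\|Z\|\le2\epsilon$.
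\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Let $h(Z)$ be the probability of divergence from $Z$. By Proposition~\ref{prop:steer}, some word takes a given $Z\in\Ocal$ to a norm larger than $R$. The same word works in a neighborhood of $Z$. By Lemma~\ref{lem:large}, $h$ is therefore bounded away from zero on compact subsets of $\Ocal$. Lemma~\ref{lem:origin} extends this to all of $\Ocal$ and proves (a).

By L\'evy's zero-one law, $h(Z_t)$ converges almost surely to the indicator of divergence. A trajectory that visits $\Ocal$ infinitely often would thus diverge, which is absurd. This is the first claim of (b). For the second, note that each finite sequence of batches defines a polynomial map with invertible derivative at the origin. Its zero set is null. So from almost every initial state, $Z_t$ is never zero.

If $\pi$ is stationary, then $\pi(\Ocal)=\Pr_\pi(Z_t\in\Ocal)\to0$ by (b). This proves (c).
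\end{proof}

\subsection{Divergence for a single output}

It remains to exclude traps on which $\lambda\|Z\|^2$ is of order one, where the steps are no longer small. The following lemma is proved in Appendix~\ref{app:descent}.

\begin{lemma}
\label{lem:descent}
Under the assumptions of Theorem~\ref{thm:diverge}, fix $N_h$. For all sufficiently small $\lambda$, every trap contains a point with $\lambda\|Z\|^2<c_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
Let $h_1(Z)$ be the probability that SGD diverges or reaches zero in finite time. By Theorem~\ref{thm:escape}(a) and Lemma~\ref{lem:large}, $h_1$ is bounded away from zero on the open set
\[
\{\lambda\|Z\|^2<c_0\}\cup\{\|Z\|>R\}.
\]
From every state some word leads into this set. Indeed, either the states reached by words are unbounded, or their closure is a trap and Lemma~\ref{lem:descent} applies. Compactness of $\{\|Z\|\le R\}$ gives $\inf h_1>0$, and L\'evy's zero-one law gives $h_1=1$.

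From almost every initial state, zero is never reached, so SGD diverges almost surely. For a stationary $\pi$ and any $L$, we get $\pi(0<\|Z\|\le L)=\Pr_\pi(0<\|Z_t\|\le L)\to0$. Hence $\pi$ is the point mass at zero.
\end{proof}

\section{Summary and Outlook}

We studied SGD with replacement for two-layer linear networks with the square loss. For generic data that satisfy (N), with $N_i\ge2N_o+4$ and $P\ge2N_i$, and for all sufficiently small learning rates, we found the following.
\begin{enumerate}
\item From almost every initialization, the weights almost surely leave a ball of radius of order $\lambda^{-1/2}$ for good. Within this ball, a stationary distribution can charge only the origin.
\item With one output and $P\ge N_i(N_i+7)/2$, the weights almost surely diverge from almost every initialization.
\item The mechanism is a loop through $b=0$ with positive gain. The loop and the transfer of its gain use $2N_o+4$ samples with linearly independent inputs. The steering argument needs (N) to bring the network to this loop.
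\end{enumerate}

In this regime, the fluctuation laws of Ref.~\cite{gross} can describe only a transient or metastable state. The same holds for relations derived from exact stationarity \cite{yaida}. Our words are long and individually very unlikely, so we expect this state to outlast any practical training run at small $\lambda$. We have not estimated its lifetime, nor the thresholds $\lambda_0$ and $\lambda_1$.

Some restriction on the data is necessary. If the network can interpolate, every interpolating state is a fixed point. The absence of weight decay matters too. With weight decay $\gamma>0$, Eq.~\eqref{eq:norm} and the bound $r\cdot(y-r)\le|y|^2/4$ give
\[
\|Z'\|^2\le(1-2\lambda\gamma)\|Z\|^2+\lambda\max_\mu|y^\mu|^2+O(\lambda^2)
\]
on bounded sets. A sufficiently large fixed ball is then invariant for small $\lambda$.

We do not know whether the divergence in Theorem~\ref{thm:diverge} holds under the assumptions of Theorem~\ref{thm:escape} alone. Data that violate (N) but cannot be interpolated also remain open, as do sampling without replacement and deeper or nonlinear networks.

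\appendix

\section{Instability of the zero network}
\label{app:origin}

We prove Lemma~\ref{lem:origin} by the stationary-measure method of Furstenberg and Kifer \cite{fk}. Constants may depend on $S$. At the origin, SGD linearizes to multiplication by $T=I+\lambda\Gamma$, where $\Gamma$ is the batch average of the $\Gamma_\mu$. The mean $\bar\Gamma$ is $\widehat G$ for $G=\Sigma_0^{yx}$. On the unit sphere, $T$ induces the chain
\[
v'=\frac{Tv}{|Tv|}=v+\lambda\eta+O(\lambda^2),\qquad \eta=\Gamma v-(v^T\Gamma v)v .
\]
Let $\nu_\lambda$ be any stationary law of this chain, and let $\nu_0$ be a weak limit along a sequence $\lambda\to0$. We claim that $\nu_0$ is carried by the positive spectral subspace of $\bar\Gamma$.

Let $\theta\le0$ be an eigenvalue of $\bar\Gamma$, and let $\Pi$ project onto the eigenspaces with larger eigenvalues. Put $s=|\Pi v|$ and $\psi(v)=(s^2+\lambda)^{1/2}$. This function is convex and $1$-Lipschitz. It satisfies
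\[
\nabla\psi\cdot\E\eta\ge c\,\frac{s^2(1-s^2)}{\psi},\qquad
\nabla^2\psi[\eta,\eta]\ge\frac{\lambda|\Pi\eta|^2}{\psi^3},
\]
where the first bound comes from the spectral gap above $\theta$. Insert the Taylor expansion of $\psi$ into the identity $\int(\E\psi(v')-\psi(v))\,d\nu_\lambda=0$ and divide by $\lambda^{3/2}$. This gives
\[
\int\Big[(1-s^2)\,\mathbf 1_{s>\sqrt\lambda}+\E|\Pi\eta|^2\,\mathbf 1_{s\le\sqrt\lambda}\Big]\,d\nu_\lambda\le C\sqrt\lambda .
\]
Hence the continuous function $(1-s^2)\min(1,s+\E|\Pi\eta|^2)$ has integral zero under $\nu_0$. So $\nu_0$-almost every $v$ satisfies either $\Pi v=v$, or else $\Pi v=0$ and $\Pi\Gamma_\mu v=0$ for all $\mu$. By (N), the second alternative gives $\Pi\widehat Gv=0$ for every $G$.

Suppose that $v=(a,b)$ satisfies this for every $\theta\le0$ but is not in the positive spectral subspace. Take the smallest $\theta$ for which $\Pi v\neq v$. Then $v$ is an eigenvector with eigenvalue $\theta$, and $\Pi\widehat Gv=0$ for every $G$.

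If $\theta<0$, then $b\ne0$. The range of $\Pi$ contains $(k,0)$ with $0\ne k\in\ker\Sigma_0^{yx}$, and $G=bk^T$ gives a contradiction. If $\theta=0$, let $(a_+,b_+)$ be a top eigenvector of $\bar\Gamma$. Its two components are nonzero, and $a\perp a_+$, $b\perp b_+$. For $G=ba_+^T+b_+a^T$ we get $(a_+,b_+)\cdot\widehat Gv=\|G\|^2\neq0$, again a contradiction. This proves the claim.

Since $\E\log|Tv|=\lambda v^T\bar\Gamma v+O(\lambda^2)$, the claim shows that
\[
\int\E\log|Tv|\,d\nu_\lambda\ge c\lambda
\]
for all small $\lambda$ and all stationary laws. Fix such a $\lambda$. For large $t$ we then have $\E\log|T_t\cdots T_1v|\ge c\lambda t/2$ for all unit $v$. Otherwise the time-averaged laws of chains that violate this bound would accumulate at a stationary law with integral at most $c\lambda/2$.

Apply this to the longest column of $Z$. We obtain $t$ such that $\E\log(\|T_t\cdots T_1Z\|/\|Z\|)\ge2$ for all $Z\ne0$. For the nonlinear chain it follows that $\E\log(\|Z_t\|/\|Z_0\|)\ge1$ if $0<\|Z_0\|\le\epsilon$ and $\epsilon$ is small. Thus $\log\|Z_{jt}\|-j$ is a submartingale until $\|Z_{jt}\|>\epsilon$, and $\log\|Z_{jt}\|$ is bounded above up to that time. By optional stopping, the ball is left after a finite expected time. A step from inside the ball at most doubles the norm, which proves the lemma. \qed

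\section{Traps at the edge of stability}
\label{app:descent}

We prove Lemma~\ref{lem:descent}. Suppose that it fails along $\lambda_k\to0$. Multiplying $Z$ by $\sqrt{\lambda_k}$ gives SGD with learning rate $1$ and labels $\lambda_ky^\mu$. By Lemma~\ref{lem:trap}, we obtain traps $K_k\subset\{c_0\le\|Z\|^2\le C_0\}$. A subsequence converges in the Hausdorff metric to a trap $K$ of the system with zero labels. Write $A=W_1$ and $b=W_2^T$, so that $w=b^TA$ and $\Delta=AA^T-bb^T$.

\textit{Steps that lower the norm.}
For an input $x$ put
\[
\kappa=|x|^2|b|^2+|Ax|^2,\qquad \varphi=|x|^2(wx)^2 .
\]
A step with this input and label zero acts by the catapult map of Ref.~\cite{lewkowycz}:
\begin{equation}
\kappa'=\kappa+\varphi(\kappa-4),\qquad
\varphi'=\varphi(1-\kappa+\varphi)^2,\qquad
\|Z'\|^2=\|Z\|^2+(wx)^2(\kappa-4).
\label{eq:catapult}
\end{equation}
Suppose that $\varphi>0$ and $\kappa>4$ at a point of $K$. Under repetition of the step, the iterates $\kappa_j$ are nondecreasing and bounded, so $\varphi_j\to0$. Eventually $(1-\kappa_j+\varphi_j)^2>4$, so $\varphi_j$ must vanish exactly after finitely many steps.

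Consequently, if $\varphi>0$ and $\kappa\ge4$ at a point of $K$, then $(\kappa,\varphi)$ is a zero of one of the countably many polynomials $\kappa-4$ and $1-\kappa_j+\varphi_j$, $j\ge0$. None of them vanishes at $(0,0)$.

Now $\kappa=x^TQx$ with $Q=|b|^2I+A^TA$, and the pairs $(Q,w)$ lie in a space of dimension $d=N_i(N_i+3)/2$. For each pair, each of the above equations confines $x$ to a proper algebraic subset, since it fails at $x=0$. The tuples of $d+1$ inputs that solve given equations for a common pair therefore form a semialgebraic set of dimension at most
\[
d+(d+1)(N_i-1)<(d+1)N_i .
\]
We discard these countably many null sets, which do not depend on $N_h$ or $\lambda$. Then at every point of $K$ at most $d$ samples have $\varphi>0$ and $\kappa\ge4$.

If $w\ne0$, at most $N_i-1$ samples have $wx=0$. By Lemma~\ref{lem:nondeg}(i) there is $c_1>0$ such that at most $N_i-1$ samples have $\kappa<c_1$ whenever $\|Z\|^2\ge c_0$. Since $P\ge d+2N_i$, every point of $K$ with $w\ne0$ has a sample with
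\begin{equation}
wx\ne0,\qquad c_1\le\kappa<4 .
\label{eq:goodsample}
\end{equation}
By Eq.~\eqref{eq:catapult}, this sample strictly lowers the norm. So $w=0$ wherever $\|Z\|^2$ attains its minimum $m$ on $K$.

\textit{Steps that lower the imbalance.}
There is $\theta>0$ with the following property. If $\|Z\|^2\le C_0$ and $|w|\le\theta$, then a step with one of the given inputs, with $\kappa\ge c_1$ and any residual $0<|r|\le\theta$, strictly lowers $\|\Delta\|_*$.

To see this, let $J=\operatorname{sgn}\Delta'$. By Eq.~\eqref{eq:imb},
\[
\|\Delta'\|_*-\|\Delta\|_*\le\tr J(\Delta'-\Delta)=r^2\big(|x|^2\,b^TJb-x^TA^TJAx\big).
\]
If no $\theta$ worked, there would be a convergent sequence of counterexamples with a fixed input and with $w\to0$, $r\to0$. In the limit $A^Tb=0$. The limiting $\Delta$ is then positive definite on the range of $A$ and negative definite on the span of $b$, and both spaces are invariant. Along the sequence, $JAx$ and $Jb$ thus tend to the limits of $Ax$ and $-b$. The bracket tends to $-\kappa\le-c_1$, a contradiction.

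\textit{Conclusion.}
Choose $\epsilon>0$ so small that $|w|$ and all $|wx^\mu|$ are below $\theta$ on $K\cap\{\|Z\|^2\le m+\epsilon\}$. Put
\[
\Psi(Z)=\max\big(\|\Delta\|_*,\ \|Z\|^2-\epsilon\big)\le\|Z\|^2 .
\]
Let $Z_k$ minimize $\Psi$ on $K_k$. Along a subsequence, $Z_k\to Z_*\in K$ with $\|Z_*\|^2\le m+\epsilon$.

If $w\ne0$ at $Z_*$, a sample as in Eq.~\eqref{eq:goodsample} strictly lowers both arguments of the maximum. By continuity it lowers $\Psi$ at $Z_k$ for large $k$, now with the label $\lambda_ky$. This contradicts minimality.

If $w=0$ at $Z_*$, then $\|\Delta\|_*=\|Z\|^2$ there, so $\Psi=\|\Delta\|_*$ near $Z_*$. By Lemma~\ref{lem:nondeg}, some sample has $r\ne0$ and $\kappa\ge c_1$ at $Z_k$. Its residual tends to zero, so the step stays near $Z_*$ and strictly lowers $\|\Delta\|_*$ for large $k$. This again contradicts minimality. \qed

\end{document}
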